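\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathbb V}
\newcommand{\F}{\mathcal F}
\newcommand{\Pk}{\mathcal P_\kappa}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{A Short Proof of Asymptotic Normality for\\ Regularized Adaptive Enrichment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive enrichment trials let interim outcomes determine who is enrolled next, so the final analysis must account for a trial population that was learned from data. Shao, Gong, Shen and Wei introduced a two-stage design that chooses this population by maximizing a power objective with a Kullback--Leibler penalty. Their main theorem states that the resulting treatment effect estimator is asymptotically linear and normal. Their argument combines M-estimation theory, a martingale central limit theorem for the subgroup estimators, and the functional delta method. We give a short, self-contained proof. The estimator weights the subgroups by the same proportions that govern their sample sizes, so the adaptive weights cancel against the random denominators. A deterministic inequality controls the interim optimizer. What remains is one scalar sum, whose limiting characteristic function we compute directly. The proof covers the same range of penalties under the same moment bound, and it does not require independent outcomes. It also sharpens the remainder from $o_{\mathbb P}(1)$ to $\OP(N^{-1/2})$ and gives the variance explicitly.

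\smallskip
\noindent\textbf{Keywords:} Adaptive enrichment design; Asymptotic linearity.
\end{abstract}

\section{Introduction}

\subsection{Motivation and contribution}

When a treatment works better in some patients than in others, a randomized trial can gain power by moving enrollment toward the responsive subgroup. This complicates inference, because the early outcomes are used twice: to choose the trial population, and to estimate the average treatment effect (ATE) in it.

Shao et al.\ \cite{SGSW} choose the population by a penalized optimization. Their main result, \cite[Theorem 2]{SGSW}, gives an influence-function expansion and a normal limit for the final ATE estimator. The argument described in their Section~5 has three layers. Consistency and asymptotic linearity of the interim optimizer are obtained along the lines of general M-estimation theory \cite{NM,vdV}. The martingale central limit theorem and Slutsky's theorem give normal limits for the subgroup estimators. The functional delta method then combines these statistics, which are dependent because they share the Stage~1 data.

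This paper proves the same theorem by reducing the estimator to one scalar sum before taking any distributional limit. The contribution has two parts.

In terms of method, two elementary observations do the reduction. First, the estimator and the enrollment rule use the same proportions, and these cancel. The outcome error is therefore an average of weighted residuals under \emph{any} interim rule, convergent or not (Theorem~\ref{thm:cancel}). No limit law for the subgroup estimators is needed, marginal or joint, and no delta method for combining them. Second, the condition on the penalty makes the \emph{population} objective strongly concave on the whole feasible interval. One deterministic inequality then locates every empirical maximizer (Lemma~\ref{lem:opt}). This requires no argmax consistency theorem, no implicit function theorem, and no concavity of the empirical objective.

In terms of results, Theorem~\ref{thm:main} recovers both conclusions of \cite[Theorem 2]{SGSW}, with the same influence function and a smaller remainder. No result of \cite{SGSW} is used. The only weak convergence theorem we quote is L\'evy's: pointwise convergence of characteristic functions to a characteristic function implies convergence in distribution.

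\subsection{Literature review}

The closest work is \cite{SGSW}, to which the design, the penalty threshold and the theorem are due. Our comparison is with the argument described in its main text, since its supplement was not available to us. We know of no other proof of the theorem.

One related line of work studies estimation when adaptive sampling proportions converge. Melfi and Page \cite{MP} transfer limit theorems from independent sampling to adaptive allocation. Hahn, Hirano and Karlan \cite{HHK} treat two-stage experiments with a learned propensity score, and Wei, Ma and Wang \cite{WMW} establish normality of subgroup estimators under learned enrichment proportions. In the present problem the learned proportion also weights the estimator, so its fluctuation contributes to the limit.

A second line allows the adaptation to remain random in the limit. Simon and Simon \cite{SS} construct enrichment tests whose level does not depend on the enrollment rule. Zhang, Janson and Murphy \cite{ZJM} and Niu and Ren \cite{NR} show that pooled estimators can have non-normal limits in this regime.

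The individual tools used below are classical. With realized stratum proportions as weights, the cancellation is the familiar identity between post-stratification and inverse probability weighting. Li et al.\ \cite[Section S6.3]{LEAP} use that form in an adaptive trial, while we use it for planned proportions. Bounding the movement of an optimizer by strong concavity is standard in perturbation analysis \cite{BS}. The characteristic function calculation in Lemma~\ref{lem:cf} is the easy, bounded-variance case of the usual proof of the martingale central limit theorem; see \cite{Brown} and \cite[Section 35]{Bill}.

\section{Problem setup for two-stage enrichment}

Subjects $i=1,\dots,N$ are indexed in order of enrollment. The first $n=\kappa N$ form Stage~1 and the rest form Stage~2. Subject $i$ has stage $S_i\in\{1,2\}$, subgroup $X_i\in\{1,2\}$, treatment $D_i\in\{0,1\}$, potential outcomes $Y_i(0),Y_i(1)$, and observed outcome $Y_i$. Put $O_i=(Y_i,D_i,X_i,S_i)$ and $\F_i=\sigma(O_1,\dots,O_i)$, with $\F_0$ trivial.

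In subgroup $j$, the outcome $Y_i(d)$ has mean $\mu_{jd}$ and variance $\sigma_{jd}^2$, and the treatment effect is $\tau_j=\mu_{j1}-\mu_{j0}$. For a proportion $p$ we write $p_1=p$ and $p_2=1-p$. The ATE in the corresponding population is
\[
\tau(p)=p_1\tau_1+p_2\tau_2=\tau_2+\Delta p,\qquad \Delta=\tau_1-\tau_2 .
\]
Subgroup $j$ has Stage~1 prevalence $q_j$, and in Stage $t$ its members receive arm $d$ with probability $e^{(t)}_{jd}$. We call $(j,d)$ a cell. The cell indicators, residuals, cell counts and Stage~1 cell probabilities are
\[
I_{ijd}=\mathbf 1(X_i=j,D_i=d),\quad
\varepsilon_i=Y_i-\mu_{X_iD_i},\quad
N_{jd}=\sum_{i\le N}I_{ijd},\quad
\rho_{jd}=q_je^{(1)}_{jd}.
\]

\section{The regularized enrichment design}\label{sec:design}

This section recalls the design of \cite[Section 3]{SGSW}. There $e^{(t)}_{jd}=1/2$. The assumptions of that paper allow other values, possibly different in the two stages, and we allow them too.

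\subsection{Oracle design}

The feasible cumulative proportions of subgroup~1 form the interval $\Pk=[a,b]$, where $a=\kappa q_1$ and $b=1-\kappa q_2$. Let $V_j=\sum_d\sigma_{jd}^2/e^{(1)}_{jd}$ and $\theta=(\tau_1,\tau_2,V_1,V_2)^\top$. The oracle proportion $p^*$ maximizes $M(\theta,p)=F(\theta,p)-\lambda g(p)$ over $\Pk$, where
\[
F(\theta,p)=\frac{p_1\tau_1+p_2\tau_2}{\sqrt{p_1V_1+p_2V_2}},
\qquad
g(p)=p_1\log\frac{p_1}{q_1}+p_2\log\frac{p_2}{q_2}.
\]
Here $F$ measures power, and $g$ measures departure from the baseline population. Primes denote derivatives in $p$. With $K_\kappa=\max_{p\in\Pk}[F''(\theta,p)]_+$, the penalty threshold of \cite{SGSW} is
\begin{equation}\label{eq:lambda}
\tilde\lambda=\max\left\{\frac{K_\kappa}{4},\
\frac{[-F'(\theta,a)]_+}{\log\frac{1-\kappa q_1}{\kappa q_2}},\
\frac{[F'(\theta,b)]_+}{\log\frac{1-\kappa q_2}{\kappa q_1}}\right\}.
\end{equation}

\subsection{Two-stage adaptive design}

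\noindent\textbf{Stage 1.} \emph{Draw each of the first $n$ subjects from subgroup $j$ with probability $q_j$.}

\medskip
\noindent\textbf{After Stage 1.} \emph{Form $\hat\theta$ by replacing $\mu_{jd}$ and $\sigma^2_{jd}$ in $\theta$ with the Stage~1 sample mean and sample variance of the cell (with divisor one less than the cell size). Let $\hat p$ be any $\F_n$-measurable maximizer of $M(\hat\theta,\cdot)$ over $\Pk$.}

\medskip
\noindent\textbf{Stage 2.} \emph{Draw each remaining subject from subgroup $j$ with probability $(\hat p_j-\kappa q_j)/(1-\kappa)$.}

\medskip
\noindent\textbf{After Stage 2.} \emph{Let $\hat\tau_j$ be the difference between the arm means in subgroup $j$, pooled over both stages, and report $\hat\tau=\hat p_1\hat\tau_1+\hat p_2\hat\tau_2$.}

\medskip
If a denominator vanishes, the affected statistic may be defined arbitrarily, keeping $\hat p\in\Pk$. The proofs show that the probability of this event tends to zero.

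\section{Theoretical investigation}

We state three results. Lemma~\ref{lem:opt} handles the decision error $\tau(\hat p)-\tau(p^*)=\Delta(\hat p-p^*)$. Theorem~\ref{thm:cancel} handles the outcome error $\hat\tau-\tau(\hat p)$. Neither depends on the other, and Theorem~\ref{thm:main} adds the two errors. Complete proofs are in the Supplementary Materials at the end of the paper.

\begin{assumption}[Sampling and moments]\label{ass:1}
For all $i,j,d$:
\begin{itemize}
\item[(a)] $Y_i=Y_i(D_i)$. Given $\F_{i-1}$, the subgroup $X_i$ is drawn as in Section~\ref{sec:design}. Given $\F_{i-1}$ and $X_i=j$, arm $d$ is assigned with probability $e^{(S_i)}_{jd}$, independently of the potential outcomes.
\item[(b)] Given $\F_{i-1}$ and $X_i=j$, the outcome $Y_i(d)$ has mean $\mu_{jd}$ and variance $\sigma^2_{jd}>0$.
\item[(c)] $\E[|Y_i(d)|^{4+\eta}\mid\F_{i-1},X_i=j]\le C$ for constants $\eta>0$ and $C<\infty$.
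\item[(d)] $N\to\infty$ with $\kappa\in(0,1)$ fixed.
\end{itemize}
\end{assumption}

\begin{assumption}[Regularity]\label{ass:2}
(a) The probabilities $q_j$ and $e^{(t)}_{jd}$ are constants in $(0,1)$. (b) For $k=3,4$, the Stage~1 average $n^{-1}\sum_{i\le n}\E[\varepsilon_i^k\mid\F_{i-1},I_{ijd}=1]$ converges in probability to a constant $m_{jd,k}$.
\end{assumption}

\begin{remark}[Relation to the original hypotheses]\label{rem:hyp}
Shao et al.\ leave the joint law of the subjects implicit. If subjects are drawn independently from a fixed distribution within each subgroup and stage, their Assumptions 1 and 2 imply ours, and Assumption~\ref{ass:2}(b) is automatic. Their moment bound is stated given the history, however, which leaves room for dependent and non-identically distributed outcomes. To cover these as well, we make two conventions explicit. The means and variances are stable given the history, and the Stage~1 moments that enter the limiting variance have limits. Section~\ref{sec:examples} shows that the theorem is false if either convention is simply dropped.
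\end{remark}

\subsection{Theoretical property of the interim optimizer}

The first result involves no probability.

\begin{lemma}[Expansion of the optimal proportion]\label{lem:opt}
Let $\lambda>\tilde\lambda$. Then $M(\theta,\cdot)$ has a unique maximizer $p^*$ on $\Pk$. It is interior, and $M''(\theta,p^*)<0$. As $\vartheta\to\theta$, every maximizer $p$ of $M(\vartheta,\cdot)$ on $\Pk$ satisfies
\[
p-p^*=\beta^\top(\vartheta-\theta)+O(\|\vartheta-\theta\|^2),
\qquad
\beta=-\frac{\nabla_\theta F'(\theta,p^*)}{M''(\theta,p^*)} .
\]
\end{lemma}

With $\vartheta=\hat\theta$, the consistency, rate and linear expansion of $\hat p$ all follow from the expansion of $\hat\theta$.

\subsection{Theoretical properties of the treatment effect estimator}

Under a cumulative proportion $p$, the planned share of cell $(j,d)$ and the associated weight are
\[
\pi_{jd}(p)=\kappa\rho_{jd}+(p_j-\kappa q_j)e^{(2)}_{jd},
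\qquad
w_{jd}(p)=\frac{p_j}{\pi_{jd}(p)} .
\]
On $\Pk$ we have $\pi_{jd}\ge\kappa\rho_{jd}>0$, so $w_{jd}$ is bounded and Lipschitz.

\begin{theorem}[Outcome error under any interim rule]\label{thm:cancel}
Let Assumptions~\ref{ass:1} and \ref{ass:2}(a) hold, and run the design with an arbitrary $\F_n$-measurable $\hat p\in\Pk$. Then
\[
\hat\tau-\tau(\hat p)=\frac1N\sum_{i=1}^N(2D_i-1)\,w_{X_iD_i}(\hat p)\,\varepsilon_i+\OP(N^{-1}).
\]
\end{theorem}

When the assignment probabilities agree across stages, $\pi_{jd}(p)=p_je^{(1)}_{jd}$, and $\hat p$ cancels from the weights entirely. In the balanced design of \cite{SGSW}, the leading term is just $2N^{-1}\sum_i(2D_i-1)\varepsilon_i$.

To state the main theorem, let $\Phi_i\in\mathbb R^4$ be the influence vector of $\hat\theta$. Its coordinates are, for $j=1,2$,
\[
\Phi_{i,j}=\sum_d\frac{(2d-1)I_{ijd}\,\varepsilon_i}{\rho_{jd}},
\qquad
\Phi_{i,j+2}=\sum_d\frac{I_{ijd}(\varepsilon_i^2-\sigma_{jd}^2)}{\rho_{jd}\,e^{(1)}_{jd}} .
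\]
As in \cite{SGSW}, and with $0/0=0$, define
\begin{gather*}
\psi_p(O_i)=\frac{\mathbf 1(S_i=1)}{\kappa}\,\beta^\top\Phi_i,
\qquad
\psi_j(O_i)=\sum_d(2d-1)\frac{N I_{ijd}}{N_{jd}}\,\varepsilon_i,\\
\psi_\tau(O_i)=\Delta\psi_p(O_i)+p_1^*\psi_1(O_i)+p_2^*\psi_2(O_i).
\end{gather*}
Finally, put
\[
w^*_{jd}=w_{jd}(p^*),\qquad
\alpha_{jd}=(2d-1)\Big(w^*_{jd}+\frac{\Delta\beta_j}{\kappa\rho_{jd}}\Big),\qquad
\gamma_{jd}=\frac{\Delta\beta_{j+2}}{\kappa\rho_{jd}\,e^{(1)}_{jd}} .
\]

\begin{theorem}[Asymptotic normality of the ATE estimator; Theorem 2 of \cite{SGSW}]\label{thm:main}
Let Assumptions~\ref{ass:1} and \ref{ass:2} hold, and let $\lambda>\tilde\lambda$. Then
\begin{equation}\label{eq:linear}
\sqrt N\{\hat\tau-\tau(p^*)\}=\frac1{\sqrt N}\sum_{i=1}^N\psi_\tau(O_i)+\OP(N^{-1/2}),
\end{equation}
and
\begin{equation}\label{eq:normal}
\sqrt N\{\hat\tau-\tau(p^*)\}\rightsquigarrow\mathcal N(0,V_\tau),
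\qquad
V_\tau=\lim_{N\to\infty}\frac1N\sum_{i=1}^N\Var\{\psi_\tau(O_i)\}.
\end{equation}
Explicitly,
\begin{equation}\label{eq:var}
\begin{split}
V_\tau={}&\kappa\sum_{j,d}\rho_{jd}\big\{\alpha_{jd}^2\sigma_{jd}^2+2\alpha_{jd}\gamma_{jd}m_{jd,3}+\gamma_{jd}^2(m_{jd,4}-\sigma_{jd}^4)\big\}\\
&+\sum_{j,d}(p_j^*-\kappa q_j)\,e^{(2)}_{jd}\,(w^*_{jd})^2\sigma_{jd}^2 .
\end{split}
\end{equation}
The expansion \eqref{eq:linear} does not require Assumption~\ref{ass:2}(b).
\end{theorem}

The law of $\psi_\tau(O_i)$ depends on $N$ and on the stage of subject $i$. The limit in \eqref{eq:normal} is thus the precise meaning of the variance written $\Var\{\psi_\tau(O_i)\}$ in \cite{SGSW}. The two lines of \eqref{eq:var} are the contributions of the two stages. Third and fourth moments appear because the interim objective uses estimated variances.

\section{Discussion}

The proof separates the roles of the two ingredients of the design. Matching the estimator's weights to the enrollment plan makes the outcome error linear, whatever the interim rule. The penalty enters only through Lemma~\ref{lem:opt}, whose proof applies to any smooth objective that is strongly concave at the true parameter and has an interior maximizer. The extensions to several subgroups and to continuous covariates in \cite[Section 4]{SGSW} are not part of the original theorem, and we have not treated them.

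\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Proof of Lemma~\ref{lem:opt}}

We have $g''(p)=1/(p_1p_2)\ge4$. The two logarithms in \eqref{eq:lambda} are positive and equal $-g'(a)$ and $g'(b)$. Hence $\lambda>\tilde\lambda$ gives, with $c=4\lambda-K_\kappa>0$,
\[
M''(\theta,\cdot)\le-c\ \text{ on }\Pk,
\qquad
M'(\theta,a)>0>M'(\theta,b).
\]
So the maximizer $p^*$ is unique and interior, and $M'(\theta,p^*)=0$.

Choose a closed ball $B$ about $\theta$ on which the variance coordinates stay positive and the two endpoint signs persist. Then $M'$ is smooth near the compact convex set $B\times\Pk$. For $\vartheta\in B$, any maximizer $p$ of $M(\vartheta,\cdot)$ is interior, so $M'(\vartheta,p)=0$ and
\[
c\,|p-p^*|\le|M'(\theta,p)|=|M'(\theta,p)-M'(\vartheta,p)|=O(\|\vartheta-\theta\|).
\]
Taylor's formula for $M'(\vartheta,p)$ at $(\theta,p^*)$ therefore reads
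\[
0=M''(\theta,p^*)(p-p^*)+\nabla_\theta F'(\theta,p^*)^\top(\vartheta-\theta)+O(\|\vartheta-\theta\|^2),
\]
which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:cancel}}

If $Z_i$ is $\F_i$-measurable and $\E Z_i^2$ is bounded uniformly in $i$ and $N$, then
\begin{equation}\label{eq:cheb}
\sum_{i\le m}Z_i=\sum_{i\le m}\E[Z_i\mid\F_{i-1}]+\OP(\sqrt N),\qquad m\in\{n,N\}.
\end{equation}
This is Chebyshev's inequality, since the centered terms are orthogonal. Taking $Z_i=I_{ijd}\varepsilon_i$ and $Z_i=I_{ijd}$ gives
\begin{equation}\label{eq:counts}
R_{jd}:=\sum_{i\le N}I_{ijd}\,\varepsilon_i=\OP(\sqrt N),
\qquad
\frac{N_{jd}}N=\pi_{jd}(\hat p)+\OP(N^{-1/2}).
\end{equation}
Since $\pi_{jd}\ge\kappa\rho_{jd}$, all cells are nonempty with probability tending to one. On that event,
\[
\hat\tau-\tau(\hat p)=\frac1N\sum_{j,d}(2d-1)\frac{\hat p_j}{N_{jd}/N}\,R_{jd}
=\frac1N\sum_{j,d}(2d-1)\,w_{jd}(\hat p)\,R_{jd}+\OP(N^{-1}),
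\]
which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The normal limit comes from the following classical calculation.

\begin{lemma}\label{lem:cf}
For each $N$, let $\xi_i$ be $\F_i$-measurable, with $\E[\xi_i\mid\F_{i-1}]=0$ and $\E[|\xi_i|^{2+r}\mid\F_{i-1}]\le L$ for constants $r\in(0,1]$ and $L\ge1$. Put $v_i=\E[\xi_i^2\mid\F_{i-1}]$. If $A_N=N^{-1}\sum_{i\le N}v_i$ converges in probability to a constant $A$, then $T_N=N^{-1/2}\sum_{i\le N}\xi_i\rightsquigarrow\mathcal N(0,A)$.
\end{lemma}

\begin{proof}
Fix $u\in\mathbb R$, and set $s=u/\sqrt N$ and $U_k=\exp\sum_{i\le k}(\ii s\xi_i+s^2v_i/2)$. By Jensen's inequality $v_i\le L$, so $|U_k|\le e^{u^2L/2}$. From $|e^{\ii x}-1-\ii x+x^2/2|\le\min(x^2,|x|^3)\le|x|^{2+r}$ we get
\[
\E[U_k\mid\F_{k-1}]=U_{k-1}\,e^{s^2v_k/2}\{1-s^2v_k/2+O(|s|^{2+r})\}=U_{k-1}+O(N^{-1-r/2}),
\]
with constants depending only on $u$ and $L$. Taking expectations and summing over $k$ gives $\E U_N\to1$. Also, by bounded convergence,
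\[
\big|\E U_N-e^{u^2A/2}\,\E e^{\ii uT_N}\big|\le\E\big|e^{u^2A_N/2}-e^{u^2A/2}\big|\to0 .
\]
Hence $\E e^{\ii uT_N}\to e^{-u^2A/2}$, and L\'evy's theorem applies.
\end{proof}

\noindent\textbf{Step 1: reduction to one sum.}
Fix a cell. Let $n_{jd}$, $R$ and $Q$ be the sums over $i\le n$ of $I_{ijd}$, $I_{ijd}\varepsilon_i$ and $I_{ijd}(\varepsilon_i^2-\sigma_{jd}^2)$. By \eqref{eq:cheb}, each of $n_{jd}-n\rho_{jd}$, $R$ and $Q$ is $\OP(\sqrt N)$. The errors of the Stage~1 sample mean and sample variance are therefore
\[
\frac{R}{n_{jd}}=\frac{R}{n\rho_{jd}}+\OP(N^{-1}),
\qquad
\frac{Q+\sigma_{jd}^2-R^2/n_{jd}}{n_{jd}-1}=\frac{Q}{n\rho_{jd}}+\OP(N^{-1}).
\]
Thus $\hat\theta-\theta=n^{-1}\sum_{i\le n}\Phi_i+\OP(N^{-1})=\OP(N^{-1/2})$, and Lemma~\ref{lem:opt} gives
\begin{equation}\label{eq:phat}
\hat p-p^*=\frac1N\sum_{i\le N}\psi_p(O_i)+\OP(N^{-1})=\OP(N^{-1/2}).
\end{equation}
Because $w_{jd}$ is Lipschitz and $R_{jd}=\OP(\sqrt N)$, replacing $w_{jd}(\hat p)$ by $w^*_{jd}$ in Theorem~\ref{thm:cancel} costs $\OP(N^{-1})$. Adding $\tau(\hat p)-\tau(p^*)=\Delta(\hat p-p^*)$ yields
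\begin{equation}\label{eq:xi}
\hat\tau-\tau(p^*)=\frac1N\sum_{i\le N}\xi_i+\OP(N^{-1}),
\qquad
\xi_i=\Delta\psi_p(O_i)+(2D_i-1)\,w^*_{X_iD_i}\,\varepsilon_i .
\end{equation}

\noindent\textbf{Step 2: the normal limit.}
In cell $(j,d)$, the summand $\xi_i$ equals $\alpha_{jd}\varepsilon_i+\gamma_{jd}(\varepsilon_i^2-\sigma_{jd}^2)$ in Stage~1 and $(2d-1)w^*_{jd}\varepsilon_i$ in Stage~2. By Assumption~\ref{ass:1}, it has conditional mean zero and bounded conditional moment of order $2+r$, where $r=\min(1,\eta/2)$. Squaring these two expressions shows that $A_N$ is the right side of \eqref{eq:var}, with $\hat p_j-\kappa q_j$ in place of $p_j^*-\kappa q_j$ and the averages in Assumption~\ref{ass:2}(b) in place of $m_{jd,k}$. So $A_N$ converges in probability to the constant $V_\tau$ in \eqref{eq:var}. Lemma~\ref{lem:cf} and \eqref{eq:xi} give $\sqrt N\{\hat\tau-\tau(p^*)\}\rightsquigarrow\mathcal N(0,V_\tau)$.

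\medskip
\noindent\textbf{Step 3: translation to $\psi_\tau$.}
It remains to express the result in terms of the summands of \cite{SGSW}, which have random denominators. By definition,
\[
\psi_\tau(O_i)-\xi_i=(2D_i-1)\,h_{X_iD_i}\,\varepsilon_i,
\qquad
h_{jd}=\frac{Np_j^*}{\max(N_{jd},1)}-w^*_{jd}.
\]
By \eqref{eq:counts} and \eqref{eq:phat}, $h_{jd}=\OP(N^{-1/2})$. The differences thus sum to $\sum_{j,d}(2d-1)h_{jd}R_{jd}=\OP(1)$, which turns \eqref{eq:xi} into \eqref{eq:linear}.

For the variance, note that $|h_{jd}|$ is always $O(N)$, and is bounded by a constant unless $n_{jd}\le n\rho_{jd}/2$. Since $n_{jd}$ is binomial$(n,\rho_{jd})$, this event has probability at most $\exp(-n\rho_{jd}^2/2)$ by Hoeffding's inequality \cite{Hoef}. Hence $\E h_{jd}^4\to0$, and Cauchy--Schwarz gives $\max_i\E\{\psi_\tau(O_i)-\xi_i\}^2\to0$. As the $v_i$ are bounded,
\[
\frac1N\sum_{i\le N}\Var\{\psi_\tau(O_i)\}=\frac1N\sum_{i\le N}\E\xi_i^2+o(1)=\E A_N+o(1)\to V_\tau .
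\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Examples for Remark~\ref{rem:hyp}}\label{sec:examples}

These examples are not used in the proof. In both, all assignment probabilities equal $1/2$. The outcomes are bounded, and their means and variances given subgroup and stage do not depend on the stage.

\emph{Stability given the history.} Let the potential outcomes be independent random signs, except that $Y_i(1)=W$ throughout Stage~2 for a single further random sign $W$. Then $\tau(p)=0$ for all $p$, whereas $\hat\tau=(1-\kappa)W+o_{\mathbb P}(1)$.

\emph{Limits of the Stage 1 moments.} Let $\Delta\ne0$, and let the residuals be independent and symmetric with variance one. Let their fourth moment, common to all cells, alternate between $1$ and $2$ on blocks of subjects that lengthen so fast that the Stage~1 average has both values as limit points. On the diagonal $V_1=V_2=V$ we have $F'=\Delta/\sqrt V$. Differentiating in $V$ gives $\beta_3+\beta_4\ne0$, so some $\gamma_{jd}\ne0$. Applied along two subsequences, Theorem~\ref{thm:main} gives normal limits with different variances. Hence $\sqrt N\{\hat\tau-\tau(p^*)\}$ has no limit law.

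\end{document}
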